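# Sharp continuity conditions for the regularity of the minimum time function with differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiconcavity and sensitivity results for the minimum time function $T$ of a differential inclusion commonly assume that the Hamiltonian $H(x,p)$ is semiconvex in $x$ and that $\nabla_pH$ is Lipschitz in $x$. For $C^2$ targets satisfying Petrov's condition, we determine which moduli of continuity $\omega$ can replace the Lipschitz one. No weaker modulus guarantees that differentiability propagates along optimal trajectories, whereas semiconcavity with some modulus is guaranteed exactly when $\omega(r)=o(r\log(1/r))$. If $H$ is $C^{1,1}$ in $x$, both properties are guaranteed exactly when $\omega$ satisfies Osgood's condition. In both classes, linear semiconcavity and the propagation of proximal subgradients are guaranteed only for the Lipschitz modulus.

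## Introduction

The purpose of this paper is to find how much continuity the Hamiltonian of a differential inclusion needs for the minimum time function to be semiconcave, and for its regularity to propagate along optimal trajectories.

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be a locally Lipschitz multifunction with compact convex values and at most linear growth. The minimum time function $T(x)$ is the least time in which a solution of
$$\dot x(s)\in F(x(s)),\qquad x(0)=x,\tag{1}$$
reaches a compact target $\mathcal K$. The associated Hamiltonian is
$$H(x,p)=\sup_{v\in F(x)}\langle -v,p\rangle .$$

For smoothly parameterized control systems, the semiconcavity of $T$ and the inclusion of the dual arc in its superdifferential are classical [8, 10]. The propagation of subgradients was obtained in [13]. To treat inclusions with no smooth parameterization, Cannarsa and Wolenski [11] introduced the hypothesis

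**(H)** $H$ is semiconvex in $x$, and $\nabla_pH$ exists for $p\ne0$ and is Lipschitz in $x$.

Under (H), the semiconcavity of $T$ was proved in [6], and superdifferential inclusions in [7, 5]; see [4] for the Mayer problem. Cannarsa and Scarinci [9] then showed that Fréchet and proximal subgradients propagate along optimal trajectories, and deduced that differentiability does too. L. V. Nguyen [16] obtained versions for normal cones to the epigraph, again under (H). In a different direction, Cannarsa and Cardaliaguet [3] proved fractional semiconcavity for Hamiltonians that are only Hölder in $x$, under two-sided curvature bounds on $F(x)$. Such bounds exclude corners, which (H) allows.

In the proof of [9], the Lipschitz continuity of $\nabla_pH$ serves to control one particular family of comparison trajectories. One may therefore ask whether it is needed, and whether all the conclusions need it to the same extent. Suppose that $\mathcal K$ is of class $C^2$ and satisfies Petrov's condition, and consider the following properties of $T$ in the reachable set, outside $\mathcal K$.

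- **(P1)** $T$ is locally semiconcave with a linear modulus.
- **(P2)** If $T$ has a proximal subgradient at the initial point of an optimal trajectory, then it has one at every point of that trajectory outside $\mathcal K$.
- **(P3)** The same holds with differentiability in place of proximal subdifferentiability.
- **(P4)** $T$ is locally semiconcave with some modulus.

Let $\omega$ be a modulus of continuity of $\nabla_pH$ in $x$. Our main result, Theorem 5, gives the necessary and sufficient condition on $\omega$, as $r\to0$, for each property to hold for all such data in all dimensions.

| Regularity of $H$ in $x$ | (P1), (P2) | (P3) | (P4) |
|---|---|---|---|
| semiconvex | $\omega(r)=O(r)$ | $\omega(r)=O(r)$ | $\omega(r)=o(r\log\frac1r)$ |
| $C^{1,1}$ | $\omega(r)=O(r)$ | $\int_0^1\frac{dr}{\omega(r)}=\infty$ | $\int_0^1\frac{dr}{\omega(r)}=\infty$ |

The sufficiency of $\omega(r)=O(r)$ is known from [6, 9]. To our knowledge, the other sufficiency statements and all the necessity statements are new. The counterexamples are planar, except the one for (P4) in the first row, which lives in $\mathbb R^3$.

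The Osgood entries follow from a sensitivity relation (Theorem 2) valid under a one-sided condition on $H$. This condition covers both (H) and $C^1$ control systems, and does not require $\nabla_pH$ to exist. As an application, (P3) and (P4) hold whenever $H$ is $C^{1,1}$ in $x$ and $F$ is locally strongly convex, with no assumption on the dependence of $\nabla_pH$ on $x$.

The proof modifies the comparison trajectories of [11, 9] by tilting the dual arc with the gradient of a barrier, in the spirit of extremal aiming [15]. The resulting deterioration of the modulus in time parallels the one found by Bahouri and Chemin [2] for transport equations.

Beyond Osgood's threshold, smoothness in $x$ does not help. For any non-Osgood modulus, Example 1 gives a Hamiltonian that is $C^\infty$ in each of $x$ and $p\neq0$, for which an optimal trajectory starts where $T$ is affine and later runs along a corner of the graph of $T$.

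Section 1 fixes notation and Section 2 discusses the assumptions. Section 3 contains the sensitivity relation and its applications. Section 4 gives the counterexamples and completes the classification.

## 1 Notation

We write $\partial^-$ and $\partial^+$ for the Fréchet sub- and superdifferential, $\partial^{-,P}$ for the proximal subdifferential, and $\partial$ for Clarke's generalized gradient.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that
$$\Lambda(r):=\omega(r)/r$$
is positive and nonincreasing. Thus $\omega(\lambda r)\ge\lambda\omega(r)$ for $0\le\lambda\le1$. Moreover, $\omega$ is locally Lipschitz on $(0,\infty)$ and grows at most linearly. Sums and compositions of moduli are moduli. We call $\omega$ an *Osgood modulus* if $\int_0^1dr/\omega(r)=\infty$. This property is preserved when we multiply $\omega$ by a positive constant or add a linear modulus.

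A function $f$ is *semiconcave with modulus* $\mu$ on a convex set if
$$\lambda f(x)+(1-\lambda)f(y)-f(\lambda x+(1-\lambda)y)\le\lambda(1-\lambda)|x-y|\,\mu(|x-y|)$$
for all $x,y$ in that set and all $\lambda\in[0,1]$. Such a function has a Fréchet supergradient at every interior point [10]. *Semiconvex* always means that $-f$ is semiconcave with a linear modulus.

## 2 Assumptions and preliminary results

Throughout the paper we assume

**(SH)** $F$ has nonempty compact convex values, is locally Lipschitz in the Hausdorff metric, and satisfies $|v|\le C(1+|x|)$ for $v\in F(x)$.

The target $\mathcal K$ is nonempty and compact. Every point of $\mathcal R=\{T<\infty\}$ admits an optimal trajectory, and $T(x(0))\le s+T(x(s))$ along every solution of (1). Where indicated, we also assume

**(A)** $\mathcal K$ is the closure of a bounded open set with $C^2$ boundary and outer unit normal $\nu$;

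**(PC)** $H(\xi,\nu(\xi))>0$ for all $\xi\in\partial\mathcal K$.

If $x\in B(0,R)$ and $(\zeta,v)\in\partial H(x,p)$, then
$$-v\in F(x),\qquad \langle v,p\rangle=H(x,p),\qquad|\zeta|\le L_R|p|,\tag{2}$$
where $L_R$ is a local Lipschitz constant of $F$. If $H$ is semiconvex in $x$, locally uniformly for $|p|=1$, then also
$$H(y,p)\ge H(x,p)+\langle\zeta,y-x\rangle-c_R|p||y-x|^2\qquad(y\in B(0,R)).\tag{3}$$
Indeed, these relations hold at points of differentiability of $H$ and pass to limits and convex combinations.

An *extremal* is a pair of arcs $(\bar x,\bar p)$, with $\bar p$ nowhere zero, such that
$$(\dot{\bar p},-\dot{\bar x})\in\partial H(\bar x,\bar p)\quad\text{a.e.}$$
We call $\bar p$ a *dual arc* of $\bar x$. The maximum principle [12, Section 3.6], normalized by means of (PC), reads as follows.

**Theorem 1.** *Assume (A) and (PC). Let $\bar x$ be optimal for $x_0\in\mathcal R\setminus\mathcal K$, and set $\tau=T(x_0)$, $\xi=\bar x(\tau)$. Then $\bar x$ has a dual arc such that $\bar p(\tau)=\nu(\xi)/H(\xi,\nu(\xi))$ and $H(\bar x,\bar p)\equiv1$.*

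The two rows of the table correspond to the following hypotheses. They are required on every ball, uniformly for $|p|=1$, with constants depending on the ball.

**$(H_\omega)$** $H(\cdot,p)$ is semiconvex, $\nabla_pH$ exists, and $|\nabla_pH(x,p)-\nabla_pH(y,p)|\le C\omega(|x-y|)$.

**$(H_\omega^{1,1})$** In addition, $H(\cdot,p)$ is of class $C^{1,1}$.

Thus (H) is $(H_\omega)$ with $\omega(r)=r$. Our sensitivity relation uses a one-sided condition instead.

**(O)** For every $R>0$ there are an Osgood modulus $\omega_R$ and a modulus $\gamma_R$ such that
$$H(y,q)\ge\langle v,q\rangle+\langle\zeta,y-x\rangle-|y-x|\big[\omega_R(|q-p|)+\gamma_R(|y-x|)\big]\tag{4}$$
for all $x,y\in B(0,R)$, $|p|=1$, $q\in\mathbb R^n$ and $(\zeta,v)\in\partial H(x,p)$.

**Proposition 1.** *Condition (O) holds in each of the following cases.*

*(a) (H) holds. Then $\omega_R$ and $\gamma_R$ can be taken linear.*

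*(b) $F(x)=f(x,U)$, where $U$ is compact and $f$, $D_xf$ are continuous.*

*(c) On every ball, uniformly for $|p|=1$, $H(\cdot,p)$ is $C^{1,\alpha}$ for some $\alpha\in(0,1]$, and $\nabla_pH$ exists and has an Osgood modulus $\omega$ in $x$. If $\alpha=1$, one can take $\gamma_R$ linear and $\omega_R(r)=C(\omega(r)+r)$.*

*Proof.* Inequality (4) passes to limits and to convex combinations of $(\zeta,v)$. By homogeneity, we may therefore assume that $H$ is differentiable at $(x,p)$.

We may also assume $|q-p|\le1/2$. Otherwise $|q|+1\le5|q-p|$, and (4) holds with $\omega_R(r)=5L_Rr$, by (2) and the bound $H(y,q)\ge\langle v,q\rangle-L_R|q||y-x|$.

(a) By convexity, $H(y,q)\ge H(y,p)+\langle\nabla_pH(y,p),q-p\rangle$. Now use (2), (3) and $|\nabla_pH(y,p)-v|\le C|y-x|$.

(b) Choose $u$ with $H(x,p)=-\langle f(x,u),p\rangle$. The function $-\langle f(y,u),q\rangle$ touches $H(y,q)$ from below at $(x,p)$. Hence $v=-f(x,u)$ and $\zeta=-D_xf(x,u)^*p$. Expanding $f(\cdot,u)$ at $x$ gives (4) with $\omega_R$ linear.

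(c) Let $|e|=1$ and $0<s\le1$. The function $q\mapsto H(x+se,q)-H(x,q)$ has gradient bounded by $C\omega(s)$. It differs from $s\langle\nabla_xH(x,q),e\rangle$ by at most $Cs^{1+\alpha}$. Therefore
$$|\nabla_xH(x,q)-\zeta|\le C\tilde\omega(|q-p|),\qquad\tilde\omega(r):=\inf_{0<s\le1}\{s^\alpha+r\Lambda(s)\}.$$
The function $\tilde\omega$ is a concave modulus, and $\tilde\omega(r)\le r+r\Lambda(r^{1/\alpha})$ for $r\le1$. It is an Osgood modulus, because
$$\int_0^1\frac{dr}{r\Lambda(r^{1/\alpha})}=\alpha\int_0^1\frac{ds}{\omega(s)}=\infty .$$
Finally, $H(y,q)\ge H(x,q)+\langle\nabla_xH(x,q),y-x\rangle-C|y-x|^{1+\alpha}$ and $H(x,q)\ge\langle v,q\rangle$. These inequalities give (4). ∎

## 3 Sensitivity relations under an Osgood condition and some applications

### 3.1 Perturbation of extremals

Assume (O), and let $(\bar x,\bar p)$ be an extremal on $[0,\tau]$. Choose $R$ so that $B(0,R)$ contains every trajectory, defined on a subinterval of $[0,\tau]$, which at some time $t$ lies within distance $1$ of $\bar x(t)$. Fix $m\ge\max\{1,\|\bar p\|_\infty\}$, and in this subsection set
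$$\omega(r)=m(\omega_R(r)+r),\qquad\gamma=m\gamma_R .$$
Since $\lambda\omega_R(r/\lambda)\le m\,\omega_R(r)$ for $0<\lambda\le m$, homogeneity shows that (4) holds at $(x,p)=(\bar x(s),\bar p(s))$ with the moduli $\omega,\gamma$.

Let $\Omega_t$ be the flow of $\dot r=4\omega(r)$. By Osgood's condition, $\Omega_t(r)\to0$ as $r\to0$, uniformly for bounded $t$. Comparison gives $\Omega_t(\lambda r)\ge\lambda\Omega_t(r)$ for $0\le\lambda\le1$. Hence each $\Omega_t$ is a modulus.

**Lemma 1.** *Let $\sigma\ge\gamma$ be a modulus and set $\mu_t(r)=\Omega_t(2\sigma(r))$. Let $t\in[0,\tau]$ and $|h|\le1$.*

*(a) There is a trajectory $x$ on $[0,t]$ such that $w=x-\bar x$ satisfies $w(t)=h$ and*
$$\langle\bar p(0),w(0)\rangle-|w(0)|\sigma(|w(0)|)\ge\langle\bar p(t),h\rangle-|h|\mu_t(|h|).$$

*(b) There is a trajectory $x$ on $[t,\tau]$ such that $w=x-\bar x$ satisfies $w(t)=h$ and*
$$\langle\bar p(\tau),w(\tau)\rangle+|w(\tau)|\sigma(|w(\tau)|)\le\langle\bar p(t),h\rangle+|h|\mu_\tau(|h|).$$

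*Proof.* Put $\Phi(t,r)=\int_0^r\mu_t(s)\,ds$. The function $\Phi(t,|w|)$ is $C^1$ in $(t,w)$. Since $\sigma$ and $\mu_t$ are moduli,
$$\Phi(0,r)\ge r\sigma(r),\qquad\Phi(t,r)\le r\mu_t(r).\tag{5}$$
Since $\omega\circ\mu_t$ is a modulus and $\omega(\mu_t(r))\ge\mu_t(r)\ge\gamma(r)$, we also have
$$\partial_t\Phi(t,r)=4\int_0^r\omega(\mu_t(s))\,ds\ge2r\,\omega(\mu_t(r))\ge r\big[\omega(\partial_r\Phi(t,r))+\gamma(r)\big].\tag{6}$$

For (a), define
$$\Psi(s,w)=\langle\bar p(s),w\rangle-\Phi(s,|w|),\qquad q(s,x)=\nabla_w\Psi(s,x-\bar x(s)).$$
The map $q$ is continuous. Hence the multifunction
$$(s,x)\mapsto\{v\in F(x):\langle-v,q(s,x)\rangle=H(x,q(s,x))\}$$
is upper semicontinuous, with nonempty compact convex values and linear growth. By [1, Section 2.1], it has a trajectory on $[0,t]$ ending at $\bar x(t)+h$.

Along this trajectory $|q-\bar p|=\partial_r\Phi(s,|w|)$. Thus (4) and (6) give, for a.e. $s$,
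$$\frac d{ds}\Psi(s,w(s))=\langle\dot{\bar p},w\rangle+\langle-\dot{\bar x},q\rangle-H(x,q)-\partial_t\Phi\le0 .$$
Integrating and using (5) proves (a).

For (b), take $\Psi(s,w)=\langle\bar p(s),w\rangle+\Phi(\tau-s,|w|)$ and solve the corresponding inclusion forward from time $t$. The same computation shows that $\Psi(s,w(s))$ is nonincreasing, and (5) again concludes. ∎

### 3.2 Subdifferentiability of the minimum time function

**Theorem 2.** *Assume (O). Let $\bar x$ be optimal for $x_0\in\mathcal R\setminus\mathcal K$, and let $\bar p$ be a dual arc with $\bar p(0)\in\partial^-T(x_0)$. Then*
$$\bar p(t)\in\partial^-T(\bar x(t))\qquad\text{for all }t\in[0,T(x_0)).$$
*If $\omega_R$ and $\gamma_R$ are linear, the same holds with $\partial^{-,P}$ in place of $\partial^-$.*

*Proof.* Since $T\ge0$ and $\bar p(0)\in\partial^-T(x_0)$, there is a modulus $\sigma\ge\gamma$ such that
$$T(x_0+w)\ge T(x_0)+\langle\bar p(0),w\rangle-|w|\sigma(|w|)\qquad\text{for all }w\in\mathbb R^n.$$
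For $|h|\le1$, let $x$ be the trajectory of Lemma 1(a). Dynamic programming and $T(\bar x(t))=T(x_0)-t$ give
$$T(\bar x(t)+h)\ge T(x(0))-t\ge T(\bar x(t))+\langle\bar p(t),h\rangle-|h|\mu_t(|h|).$$
This proves the first assertion. In the proximal case $\sigma$ can be chosen linear, and then $\mu_t$ is linear. ∎

### 3.3 First application: semiconcavity

**Theorem 3.** *Assume (A), (PC), and one of the following:*

*(i) condition (O);*

*(ii) condition $(H_\omega)$ with $\omega(r)=o(r\log(1/r))$.*

*Then $\mathcal R\setminus\mathcal K$ is open and $T$ is locally semiconcave there. The dual arc of Theorem 1 satisfies $\bar p(t)\in\partial^+T(\bar x(t))$ for $0\le t<T(x_0)$.*

*In case (i), where $T\le\tau_0$, the local modulus can be taken of the form $C\,\Omega_{\tau_0}(C\gamma(r)+Cr)$. In particular, it is linear if $\omega_R$ and $\gamma_R$ are linear. In case (ii), it can be taken of the form $C_\alpha r^\alpha$, for every $\alpha\in(0,1)$.*

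*Proof.* Fix $\tau_0$. Consider $x_0\in\mathcal R\setminus\mathcal K$ with $|x_0|\le\tau_0$ and $\tau:=T(x_0)\le\tau_0$, and let $(\bar x,\bar p)$ be as in Theorem 1. All constants below are uniform in $x_0$. By (SH), (PC), (2) and Gronwall's lemma, $\bar x$ and $\bar p$ are uniformly bounded and uniformly Lipschitz. By (A), there is $c_0$ such that
$$\langle\bar p(\tau),w\rangle+c_0|w|^2\le0\quad\Longrightarrow\quad\bar x(\tau)+w\in\mathcal K,\tag{7}$$
since the inequality describes a small ball tangent to $\partial\mathcal K$ from inside.

*Step 1.* We show that, for a modulus $\mu$ of the stated form, all $t\in[0,\tau]$ and all $|k|\le1$,
$$\langle\bar p(t),k\rangle+|k|\mu(|k|)\le0\quad\Longrightarrow\quad T(\bar x(t)+k)\le\tau-t.\tag{8}$$
In case (i), this follows from (7) and Lemma 1(b), with $\sigma(r)=\gamma(r)+c_0r$.

In case (ii), let $k\ne0$. Take a solution of the equation $-\dot x=\nabla_pH(x,\bar p(s))$, whose right-hand side is continuous, with $x(t)=\bar x(t)+k$. Then $w=x-\bar x$ satisfies
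$$|\dot w|\le C\omega(|w|)\le C\Lambda(|k|)\max\{|w|,|k|\}.$$
Since $\Lambda(r)=o(\log(1/r))$, it follows that
$$|w|\le|k|e^{C\tau_0\Lambda(|k|)}\le C_\alpha|k|^{(1+\alpha)/2}.$$
By (3),
$$\frac d{ds}\langle\bar p,w\rangle=\langle\dot{\bar p},w\rangle-H(x,\bar p)+H(\bar x,\bar p)\le C|w|^2 .$$
Hence $\langle\bar p(\tau),w(\tau)\rangle+c_0|w(\tau)|^2\le\langle\bar p(t),k\rangle+C_\alpha|k|^{1+\alpha}$, and (7) gives (8).

*Step 2.* Set $\theta=\langle\bar p(0),h\rangle+C_1|h|\mu(|h|)$. We claim that
$$T(x_0+h)\le T(x_0)+\theta\tag{9}$$
if $C_1$ is large and $|h|\le c\min\{1,\tau\}$, with $c$ small depending on $C_1$. Once $C_1\mu(|h|)\le1$, we have $|\theta|\le C|h|$ with $C$ independent of $C_1$. We may thus assume $|\theta|\le\tau$.

If $\theta<0$, put $t=-\theta$ and $k=x_0+h-\bar x(t)$.

If $\theta\ge0$, choose $v_0\in F(x_0)$ with $\langle-v_0,\bar p(0)\rangle=1$. Let $z$ start at $x_0+h$ with velocity equal to the projection of $v_0$ onto $F(z)$. Put $t=0$ and $k=z(\theta)-x_0$, so that $k=h+\theta v_0+O(|h|^2)$.

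In both cases, using $\langle-\dot{\bar x},\bar p\rangle=1$ in the first, we obtain
$$|k|\le C|h|,\qquad\langle\bar p(t),k\rangle=\langle\bar p(0),h\rangle-\theta+O(|h|^2).$$
Therefore $\langle\bar p(t),k\rangle+|k|\mu(|k|)\le(C-C_1)|h|\mu(|h|)$, which is nonpositive for large $C_1$. Now (8) and dynamic programming give (9).

*Step 3.* By (9), $\mathcal R\setminus\mathcal K$ is open and $T$ is locally bounded there. By (SH), $T$ is also locally bounded away from zero. Thus (9) holds with uniform constants at all points of a small ball. Applying it at $\lambda x+(1-\lambda)y$, with increments leading to $x$ and to $y$, gives semiconcavity. Applying it to the restriction of $(\bar x,\bar p)$ to $[t,\tau]$ gives $\bar p(t)\in\partial^+T(\bar x(t))$. ∎

### 3.4 Second application: differentiability

**Theorem 4.** *Assume (O), (A) and (PC). Then (P3) holds. If $\omega_R$ and $\gamma_R$ are linear, (P2) holds as well.*

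*Proof.* Let $\bar x$ be optimal for $x_0$, and let $\bar p$ be the dual arc of Theorem 1. Since $\bar p(0)\in\partial^+T(x_0)$, any Fréchet or proximal subgradient at $x_0$ equals $\bar p(0)$. By Theorems 2 and 3, $\bar p(t)$ is then both a subgradient of the same kind and a supergradient of $T$ at $\bar x(t)$. ∎

Following [4], call $F$ *locally strongly convex* if $\nabla_pH(x,\cdot)$ exists and is Lipschitz on the unit sphere, locally uniformly in $x$.

**Corollary 1.** *Assume (A) and (PC). Suppose that $F$ is locally strongly convex and that $H$ is $C^{1,1}$ in $x$, locally uniformly for $|p|=1$. Then (P3) holds, and $T$ is semiconcave near each point of $\mathcal R\setminus\mathcal K$ with a modulus $Cr^\alpha$, for some $\alpha>0$.*

*Proof.* The distributional Laplacian of $H$ in $(x,p)$ is locally bounded on $\{p\ne0\}$. A bounded function with bounded Laplacian has a locally log-Lipschitz gradient [14, Theorem 3.9, applied to mollifications]. Hence $(H^{1,1}_\omega)$ holds with $\omega(r)=r(1+\log^+(1/r))$. For this modulus, $\Omega_t(r)\le C_t\,r^{\exp(-ct)}$ when $r\le1$. Apply Proposition 1(c) and Theorems 3 and 4. ∎

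## 4 Optimality of the assumptions

### 4.1 A class of differential inclusions

We now take $n=2$ or $3$, and write $x=(t,y)$ or $x=(t,y,w)$. Covectors are written $p=(p_0,p')$, and $q$ is the first component of $p'$. The first coordinate vector is $e_0$.

Fix a sublinear function $H_0$, positive and smooth off the origin, such that $H_0(1,p')=1$ for $|p'|\le1$ and $\nabla_{p'}^2H_0(1,p')>0$ for $|p'|>1$. One can take the gauge of a smooth convex body of revolution with one flat face and positive curvature elsewhere. Fix also a cutoff $0\le\chi_0\le1$, supported in $\{|p'|<3\}$ and equal to $1$ for $|p'|\le2$. Given a function $G(x,q)$, define
$$H(x,p)=\begin{cases}H_0(p)+p_0\,\chi_0(p'/p_0)\,G(x,q/p_0),&p_0>0,\\ H_0(p),&p_0\le0.\end{cases}\tag{10}$$

**Lemma 2.** *There is $\eta_0>0$ with the following property. Let $G$ be smooth and convex in $q$ and Lipschitz in $x$, with $|G|+|G_q|\le\eta_0$, all uniformly for $|q|\le3$. Then (10) is the Hamiltonian of a multifunction satisfying (SH) and $0\in\operatorname{int}F(x)$. Moreover:*

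*(a) $-(1+G(x,0))\,e_0-G_q(x,0)\,\partial_y\in F(x)$, where $\partial_y$ is the second coordinate vector.*

*(b) Let $u$ be Lipschitz with $|\nabla u|\le1/3$. If $t+2+u\le0$ on $\mathcal K$ and*
$$u_t+(1+u_t)\,G\Big(x,\frac{u_y}{1+u_t}\Big)\le0\quad\text{a.e.},\tag{11}$$
*then $T\ge t+2+u$.*

*Proof.* The Hessian of $\chi_0G$ in $p'$ is the nonnegative matrix $\chi_0\nabla_{p'}^2G$ plus an error $O(\eta_0)$ supported in $2\le|p'|\le3$. For small $\eta_0$, the Hessian of $H_0(1,\cdot)$ absorbs this error. Thus $H(x,\cdot)$ is locally convex off the origin, hence convex, and it is positive on the unit sphere. It is therefore the support function of a convex body $-F(x)$, which depends on $x$ in a Lipschitz way. The vector in (a) is $-\nabla_pH(x,e_0)$.

For (b), put $W=t+2+u$. Then (11) says that $H(x,\nabla W)\le1$ a.e. By convexity, $H(x,p)\le1$ for all $p\in\partial W(x)$. Hence $\frac d{ds}W(x(s))\ge-1$ a.e. along every trajectory, and $W\le T$ follows. ∎

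Here (PC) holds for every smooth target, and $H(x,\cdot)$ is smooth off the origin. Semiconvexity and smoothness in $x$ pass from $G$ to $H$. Also, $\nabla_pH-\nabla H_0$ is a combination of $G$ and $G_q$ with bounded coefficients depending only on $p$. To verify $(H_\omega)$, it thus suffices to check that $G$ is semiconvex in $x$ and that $G_q$ has modulus $C\omega$ in $x$.

We shall use the following smooth functions.

- An even cutoff $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$.
- A function $b\ge0$ with compact support in $(0,1)$ and $\int b=1$.
- The functions $S,N$ defined by
$$N(s)\pm S(s)=\int|s\pm1-\lambda|\,\varphi(\lambda)\,d\lambda-1,\tag{12}$$
where $\varphi$ is a smooth even probability density supported in $[-\frac14,\frac14]$.

The functions $N\pm S$ are convex. We have $S(s)=s$ and $N(s)=0$ for $|s|\le\frac34$, while $S(s)=\operatorname{sign}s$ and $N(s)=|s|-1$ for $|s|\ge\frac54$. In addition, $N\ge0$, $N+|S|=|s|$, and $|S|,|S'|,|N'|\le1$.

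In each example, $|\nabla u|$, $|G|$ and $|G_q|$ tend uniformly to zero with a parameter $\eta$. We fix $\eta$ last, small enough for Lemma 2.

### 4.2 Planar examples

Let $\mathcal K\subset\{t\le-2\}$ be a smooth convex body whose boundary contains $\{-2\}\times[-2,2]$.

Partition $[0,1)$ into consecutive intervals $I_j=[t_j,t_{j+1}]$, $j\ge1$, of lengths $\tau_j\ge cj^{-2}$. Given numbers $0<m_j\le j$, set
$$b_j(t)=\frac1{\tau_j}\,b\Big(\frac{t-t_j}{\tau_j}\Big),\qquad\beta=\sum_jm_jb_j,\qquad\rho(t)=\exp\Big(-\int_0^t\beta\Big),\qquad\rho_j=\rho(t_j).$$
In all cases $\sum m_j=\infty$, and we put $\rho=0$ for $t\ge1$. We shall choose positive numbers satisfying
$$\varepsilon_j\le\eta2^{-j},\qquad2\varepsilon_j\le R_j\le\tfrac12,\qquad\delta_j\le1,\qquad m_j/\tau_j\le C\Lambda(\varepsilon_j).\tag{13}$$
For $t\in I_j$, define
$$g=\beta\,y\,\chi(y/\varepsilon_j),\qquad B(x,q)=\delta_j\big[g\,S(q/\delta_j)+\beta\varepsilon_j\,\chi(y/R_j)\,N(q/\delta_j)\big].$$
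For $t\ge1$, put $g=B=0$. The function $B$ is convex in $q$, since $|g|\le\beta\varepsilon_j\chi(y/R_j)$. It equals $gq$ if $|q|\le\frac34\delta_j$ or $|y|\ge R_j$.

Write $A\preceq A'$ if $|A|\le Cj^CA'$ for $t\in I_j$ and $|q|\le3$, with $C$ independent of $j$. Every derivative of $\beta$ or $b_j$ is $\preceq1$, and every derivative of $\rho$ is $\preceq\rho_j$. Consequently,
$$\partial_t^i\partial_y^kB\preceq\delta_j\varepsilon_j^{1-k}+\varepsilon_jR_j^{-k}.\tag{14}$$
Moreover, $\partial_tB_q\preceq\varepsilon_j$, so $B_q$ is Lipschitz in $t$. Since $|B_q|\le2\beta\varepsilon_j$ and $|\partial_yB_q|\le C\beta$, (13) gives
$$|B_q(t,y,q)-B_q(t,y',q)|\le C\Lambda(\varepsilon_j)\min\{|y-y'|,\varepsilon_j\}\le C\omega(|y-y'|).\tag{15}$$

Each example specifies a function $u$ and extends $g,B$ to $t<0$. We then define
$$f=u_t+gu_y,\qquad\ell=-\frac f{1+u_t},\qquad G=\ell+B,$$
with $\ell=0$ on the lines $y=0$ and $t=\pm1$. As $G_q=B_q$, the required modulus for $G_q$ comes from (15).

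**Lemma 3.** *Let $u$ be Lipschitz with $|\nabla u|\le1/3$, and $C^1$ off the lines $y=0$, $t=\pm1$. Assume that $u$ vanishes for $t\le-1$, for $|y|\ge1$, and for $y=0$. Suppose that $G$ satisfies the hypotheses of Lemma 2, and that*
$$B(x,q)=g(x)q\quad\text{whenever }|q|\le\tfrac32|u_y(x)|.\tag{16}$$
*Then $T=t+2+u$ for $t\ge-2$, $|y|\le2$. Moreover, $\bar x(s)=(2-s,0)$, $0\le s\le4$, is an optimal trajectory.*

*Proof.* By (16), equality holds in (11). Hence $T\ge W:=t+2+u$.

By Lemma 2(a), the integral curves of the continuous field $-(1+\ell,g)$ are admissible. Those starting in the stated region stay in $|y|\le2$ and reach $\mathcal K$ at $t=-2$. Off the three lines, the derivative of $W$ along them is
$$-(1+\ell)(1+u_t)-gu_y=-1.$$
The same value is found at almost every time spent on $y=0$, because $u$ and $\ell$ vanish there. The lines $t=\pm1$ are crossed at most once. Thus $T\le W$. The axis $y=0$ is one of these integral curves. ∎

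For $t\in I_j$, condition (16) holds if $|u_y|\le\delta_j/2$ for $|y|\le R_j$. In the first two examples we extend the data to $t<0$ by
$$u(t,y)=u(-t,y),\qquad g(t,y)=-g(-t,y),\qquad B(t,y,q)=B(-t,y,-q).$$
Then $f$ is odd in $t$ and $G$ vanishes near $t=0$, so it suffices to give the estimates for $t\ge0$.

**Example 1.** *If $\omega$ is not an Osgood modulus, then (P3) and (P4) can fail under $(H_\omega^{1,1})$, even with $H$ of class $C^\infty$ in $x$.*

The assumption implies $\sum_j1/\Lambda(2^{-j})<\infty$. Choose $m_j\to\infty$ with $m_j\le j$ and $\sum_jm_j/\Lambda(2^{-j})<\infty$. Set
$$\tau_j=c\big(m_j/\Lambda(2^{-j})+j^{-2}\big),\qquad\varepsilon_j=\eta2^{-j},\qquad R_j=\tfrac12,\qquad\delta_j=\rho_j,$$
with $c$ chosen so that $\sum\tau_j=1$. Then (13) holds, and $\rho_j=O(2^{-kj})$ for every $k$. Take
$$u(t,y)=\pm\eta\,\rho(t)\,|y|\,\chi(y).$$
Condition (16) holds, and on $I_j$
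$$f=\mp\eta\beta\rho\,|y|\,\big[\chi(y)-\chi(y/\varepsilon_j)\big].$$
This vanishes for $|y|\le\varepsilon_j/2$. So $\ell$ is smooth for $0\le t<1$, and its derivatives of order $k$ are $\preceq\rho_j\varepsilon_j^{-k}$. By (14), every $x$-derivative of $G$ tends uniformly to zero as $t\uparrow1$. Hence $G$ is $C^\infty$ in $x$.

By Lemma 3, $T=t+2$ near $\bar x(0)=(2,0)$, while $T(0,y)=2\pm\eta|y|$ for small $y$. Thus (P3) fails. With the plus sign, $\partial^+T(0,0)=\emptyset$, so (P4) fails too.

In particular, the local $C^2$ regularity theorem of [9] does not survive if the joint $C^2$ regularity of $H$ is replaced by $C^\infty$ regularity in $x$ and in $p$ separately.

In the next two examples, $\omega(r)\ne O(r)$, so that $\Lambda(r)\to\infty$ as $r\to0$. We take $\tau_j=1/(j(j+1))$ and a constant $m_j=m\le\log2$. Starting with $\varepsilon_0=1$, choose $\varepsilon_j\le\eta2^{-j}$ so small that
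$$\Lambda(\varepsilon_j)\ge j^2,\qquad R_j:=\varepsilon_j^{1/3}\le\varepsilon_{j-1}/4 .$$

**Example 2.** *If $\omega(r)\ne O(r)$, then (P1) and (P2) can fail under $(H_\omega^{1,1})$.*

Take $m=\log2$, so that $2^{-j}\le\rho\le2^{1-j}$ on $I_j$. Let $\delta_j=2^{-j}\varepsilon_j$ and $c_j(t)=\int_t^\infty b_j$. Fix a smooth $\psi\ge0$ supported in $(\frac14,\frac12)$, with $\psi(\frac13)=1$. Define
$$u(t,y)=\pm\eta\sum_i2^i\delta_i^2\,c_i(t)\,\psi\big(\rho(t)y/\delta_i\big).$$

On $I_j$ only the terms with $i\ge j$ occur. Their supports are disjoint and lie in $0<y\le\varepsilon_j/2$, where $g=\beta y$. In particular $|u_y|\le C\eta\delta_j$, which gives (16). Since $\partial_t+\beta y\,\partial_y$ annihilates every function of $\rho(t)y$,
$$f=\mp\eta\,2^j\delta_j^2\,b_j(t)\,\psi(\rho y/\delta_j).$$

Near the support of $f$, $u$ consists of the $j$-th term alone. Any derivative of $f$ or of that term involving at most two differentiations in $y$ is $\preceq2^j\rho_j^2\preceq2^{-j}$. Together with (14), this shows that the $x$-derivatives of $G$ up to order two are $\preceq2^{-j}+\varepsilon_j^{1/3}$. Hence $G$ is $C^2$ in $x$, uniformly in $q$.

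Again $T=t+2$ near $(2,0)$. On the other hand,
$$u(0,\delta_i/3)=\pm\eta2^i\delta_i^2,\qquad u(0,y)=0\quad(y\le0).$$
With the plus sign, (P1) fails at the origin. With the minus sign, $u\le0$ forces any proximal subgradient of $u(0,\cdot)$ at $0$ to vanish, and the displayed values exclude this. Thus (P2) fails.

**Example 3.** *If $\omega(r)\ne O(r)$, then (P3) can fail under $(H_\omega)$.*

Fix a smooth even function $\psi$ with $\psi(0)=0$ and $0\le\psi''\le1$. Require that $\psi''$ vanish for $|z|\le\frac14$ and $|z|\ge2$, be nondecreasing on $[0,\frac12]$, and equal $1$ on $[\frac12,1]$. Then $|\psi'|\le2$. Put
$$a_i(t)=\int_0^tb_i\rho\le\rho_i,\qquad\delta_j=6\eta\rho_j,$$
and, for $t\ge0$,
$$u(t,y)=-\eta\chi(y)\Big[\rho(t)|y|+\sum_ia_i(t)\,\varepsilon_i\,\psi(y/\varepsilon_i)\Big].$$

For $t\le0$, take $g=B=0$ and $u=-\eta|y|\chi(y)\int_{-\infty}^{t+1}b$. There $G$ is the maximum of the two smooth functions $\Gamma(\pm\eta\,b(t+1)\,y\chi(y))$, where $\Gamma(s)=s/(1-s)$. So $G$ is Lipschitz and semiconvex for $t\le0$, and it vanishes near $t=0$.

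Let $t\in I_j$. For $|y|\le R_j$, only the $j$-th term of the series is nonzero. Hence $|u_y|\le3\eta\rho_j$ there, and (16) holds. For $|y|\le\frac12$, with $z=y/\varepsilon_j$, direct computation gives
$$u_t=\eta\beta\rho\varepsilon_j\Big(|z|-\frac{\psi(z)}m\Big),\qquad f=-\eta\beta\rho\varepsilon_j\,Z,$$
where
$$Z=\frac{\psi(z)}m-|z|(1-\chi(z))+\frac{a_j}\rho\,\chi(z)\,z\psi'(z),\qquad0\le\frac{a_j}\rho\le2 .$$

The function $Z$ is smooth and vanishes for $|z|\le\frac14$. We have $Z_{zz}\ge0$ for $|z|\le\frac12$, because $z\psi'''\ge0$ there, and also for $|z|\ge1$. In the remaining range, $Z_{zz}\ge1/m-C_0$ with $C_0$ independent of $m$. Since $(z\chi)''$ is supported in that range, we can fix $m$ so small that
$$\tfrac34Z_{zz}\ge12\,|(z\chi)''|\quad\text{for all }z.\tag{17}$$

Away from $y=0$ we have $f_y,u_{ty}\preceq\rho_j$. On the support of $u_{tyy}$ we have $f\preceq\rho_j\varepsilon_j$ and $u_{tyy}\preceq\rho_j/\varepsilon_j$. Therefore
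$$\ell_{yy}+\frac{f_{yy}}{1+u_t}\preceq\rho_j^2 .$$
Using $\delta_j\le12\eta\rho$, $1+u_t\le\frac43$ and (17), we obtain
$$G_{yy}\ge\frac{\eta\beta\rho}{\varepsilon_j}\Big[\tfrac34Z_{zz}-12|(z\chi)''|\Big]-C\ge-C .$$

The derivatives $G_t,G_y,G_{tt},G_{ty}$ are $\preceq\rho_j+\varepsilon_j^{1/3}$, and so is $G_{yy}$ for $|y|\ge\frac12$. These bounds decay exponentially in $j$. Thus, in $t>0$, $G$ is $C^1$ in $x$, and its Hessian is bounded below off the line $t=1$. It follows that $G$ is semiconvex, and $(H_\omega)$ holds.

For $t>1$, the function $u$ is $C^1$, because the differentiated series converges uniformly. So $T$ is differentiable at $\bar x(0)=(2,0)$. But $T(0,y)=2-\eta|y|$ for small $y$, and (P3) fails.

### 4.3 The logarithmic threshold

**Example 4.** *If $\omega(r)\ne o(r\log(1/r))$, then (P4) can fail under $(H_\omega)$ in $\mathbb R^3$.*

Choose $0<s_j\le\eta^22^{-j}$ with $\Lambda(s_j)\ge c\log(1/s_j)$. Put
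$$\kappa(t)=3\eta\,b(t),\qquad L_j=\eta^{-1}\log(s_j^{-2}).$$
Let $\xi_j(w)$ be a cutoff with values in $[0,1]$ and compact support in $J_j=(\frac1{j+1},\frac1j)$. We require that $\xi_j(w_j)=1$ at some point $w_j$, and that its $C^2$ norm be $O(j^4)$.

*The dynamics.* In the slab $w\in J_j$, drop the index from $s_j,L_j,\xi_j$. Define $\rho(t)$ and $\beta(t)$ anew by
$$\dot\rho=\beta\rho,\qquad\beta=\kappa D,\qquad D=\frac1{L^{-1}+\rho^{1/3}},\qquad\rho=s^2\ \text{ for }t\le0 .$$
Integration gives
$$L^{-1}\log(\rho/s^2)+3\rho^{1/3}-3s^{2/3}=\int_0^t\kappa .$$
Hence $\rho^{1/3}\le2\eta$ for all $t$, and $\rho^{1/3}\ge2\eta/3$ for $t\ge1$. Consequently,
$$\dot\rho\le\kappa,\qquad\frac\kappa{3\eta}\le\beta\le\kappa L\le C\Lambda(s).\tag{18}$$
Moreover, $1\le D\le\min\{L,\rho^{-1/3}\}$, and differentiation gives $|\beta^{(k)}|\le CD^{k+1}$ for $k\le2$.

Set $\varepsilon(t,w)=s^4\rho(t)^{-3/2}\xi(w)$, so that
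$$0\le\varepsilon\le s,\qquad\varepsilon_t=-\tfrac32\beta\varepsilon .$$
Outside the slabs put $\varepsilon=0$. Where $\varepsilon>0$, define
$$G=\chi(y)\Big\{\kappa\,\varepsilon N(y/\varepsilon)+\dot\rho\,\varepsilon\big[N(q/\rho)-S(y/\varepsilon)S(q/\rho)\big]\Big\}.$$
Where $\varepsilon=0$, define $G=\chi(y)\kappa|y|$. Then $G$ is convex in $q$, and
$$G\le\kappa|y|+\beta\varepsilon|q|,\qquad G=-\beta yq\quad\text{for }|y|\le\tfrac34\varepsilon,\ |q|\le\tfrac34\rho.\tag{19}$$

*Verification of $(H_\omega)$.* We have
$$G_q=\chi\beta\varepsilon\big[N'(q/\rho)-S(y/\varepsilon)S'(q/\rho)\big].$$
Its $t$- and $w$-derivatives are $O(j^4L^2s)$, hence bounded uniformly in $j$. Also, $|G_q|\le2\beta s$ and $|\partial_yG_q|\le C\beta$. By (18), the argument for (15) shows that $G_q$ has modulus $C\omega$.

For semiconvexity, write the expression in braces as
$$\frac{\kappa-\vartheta}2E_++\frac{\kappa+\vartheta}2E_-+\beta\varepsilon\rho N(q/\rho),\qquad\vartheta=\dot\rho\,S(q/\rho),$$
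where, by (12),
$$E_\pm=\int|y\pm\varepsilon-\lambda\varepsilon|\,\varphi(\lambda)\,d\lambda-\varepsilon .$$
The functions $E_\pm$ are uniformly Lipschitz and semiconvex, since $\varepsilon$ is uniformly bounded in $C^2$. Their coefficients are nonnegative by (18). They are also uniformly $C^2$, because $|\dot\vartheta|+|\ddot\vartheta|\le C\rho D^3\le C$. The last term has $C^2$ norm $O(j^4L^3s)$, which is bounded.

The product of a nonnegative $C^2$ function and a Lipschitz semiconvex function is semiconvex on bounded sets, with a constant controlled by their bounds. Thus $G$ is Lipschitz and semiconvex in each slab, uniformly in $j$, and it equals $\chi\kappa|y|$ near the slab's boundary. Keeping only finitely many $\xi_j$ and passing to the uniform limit gives both properties in $\mathbb R^3$.

*A subsolution.* Take
$$\mathcal K=\{(t+3)^2+y^2+\psi(w)\le1\},$$
where $\psi\ge0$ is smooth, convex, coercive, and zero on $[0,1]$. Put $\Theta(t)=18\eta+\int_0^t\kappa$ and
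$$u=\frac12\Big(\min\Big\{\frac{\rho|y|}{s^2},\frac{s^2\xi}2\Big\}\Big)^2-\Theta(t)\Big(\min\{|y|,1\}-\tfrac34\varepsilon\Big)_+ ,$$
where the first term is zero outside the slabs. On $\mathcal K$ we have $u\le y^2/2$ and $t+2\le-y^2/2$. The first term is independent of $(t,y)$ where $|y|>\varepsilon/2$.

We check (11) in three regions.

- If $|y|<\frac34\varepsilon$, then $|u_y|\le\rho/2$ and $u_t=\beta yu_y$. By (19), equality holds in (11).
- If $\frac34\varepsilon<|y|<1$, then $|u_y|=\Theta$ and
$$u_t=-\kappa\big(|y|-\tfrac34\varepsilon\big)-\tfrac98\Theta\beta\varepsilon\le0 .$$
By (19), the left side of (11) is at most $\frac34\kappa\varepsilon-\frac18\Theta\beta\varepsilon$. This is nonpositive, by (18) and $\Theta\ge18\eta$.
- If $|y|>1$, then $G=0$ and $u_t\le0$.

Lemma 2(b) now gives $T\ge t+2+u$.

*Conclusion.* By Lemma 2(a), $-e_0$ is an admissible velocity on $y=0$. Hence $T(2,0,w_j)\le4$. With $\rho$ corresponding to the $j$-th slab, put $y_j=s_j^4/(2\rho(2))$. Then $y_j\to0$ and $u(2,\pm y_j,w_j)=s_j^4/8$. Therefore
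$$T(2,y_j,w_j)+T(2,-y_j,w_j)-2T(2,0,w_j)\ge\frac{\rho(2)}2\,y_j\ge\frac12\Big(\frac{2\eta}3\Big)^3y_j .$$
Since $w_j\to0$, the function $T$ is not semiconcave with any modulus in any neighborhood of $(2,0,0)$.

### 4.4 The classification

Say that a property is *guaranteed* by a hypothesis if it holds in every dimension, for every $F$ satisfying (SH) and that hypothesis, and for every target satisfying (A) and (PC).

**Theorem 5.** *Let $\omega$ be a modulus.*

*(i) Each of (P1), (P2), (P3) is guaranteed by $(H_\omega)$ if and only if $\omega(r)=O(r)$.*

*(ii) Property (P4) is guaranteed by $(H_\omega)$ if and only if $\omega(r)=o(r\log(1/r))$.*

*(iii) Each of (P1), (P2) is guaranteed by $(H^{1,1}_\omega)$ if and only if $\omega(r)=O(r)$.*

*(iv) Each of (P3), (P4) is guaranteed by $(H^{1,1}_\omega)$ if and only if $\omega$ is an Osgood modulus. This remains true if $H$ is required to be $C^\infty$ in $x$.*

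*Proof.* Sufficiency in (i) and (iii) follows from Proposition 1(a) and Theorems 3 and 4. Necessity follows from Examples 2 and 3. Statement (ii) is Theorem 3(ii) together with Example 4. In (iv), sufficiency follows from Proposition 1(c) and Theorems 3 and 4, and necessity from Example 1. ∎
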